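# ON THE AMOUNT OF CONVEXITY NEEDED IN THE MAXIMUM PRINCIPLE FOR DISCRETE-TIME CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In a multi-stage process an optimal decision need not maximize the Hamiltonian. Arimoto [1] showed by an example that it need not do so even locally. He proved the global maximum principle under his Condition 3, which asks that the pairs (next state, stage cost) available at a stage form a convex set once all higher costs are adjoined. This is the directional convexity of Holtzman [2], a weakening of the convexity used by Halkin [3]. At the other extreme, Rozonoer [4] had found that no convexity is needed when the process and the cost are linear in the state. Later work without convexity has mostly weakened the conclusion, to an approximate maximum [5] or to a condition on the gradient of the Hamiltonian [6].

We determine how much of Condition 3 is needed for the exact principle, for problems with a free terminal state, compact decision sets and continuously differentiable data. Section 3 introduces a scale of Conditions 3(k), $0\le k\le n$, where $n$ is the dimension of the state. Condition 3(0) is empty and Condition 3(n) is Arimoto's. In general, only the faces of dimension at most $k$ of the convex hull have to be filled. We also attach an index to the optimal cost of the remaining stages. If this cost is $C^2$, its index is the largest number of positive eigenvalues of its Hessian.

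Section 4 proves that Condition 3(k) suffices when the index is $k$. State-dependent constraints with independent active gradients are allowed. Section 5 proves the converse for every prescribed continuation: if a first stage violates Condition 3(k), then the principle fails for an open set of its affine images, with a linear term added to the stage cost. The converse concerns this family of images, and not each single problem.

Section 6 bounds the index from below in terms of the dynamics, when all linear costs are admitted. A $C^2$ map which is affine on no segment requires $k\ge n/2$. This is sharp, and for holomorphic processes with state-independent decision sets $k=n/2$ suffices at every horizon. If affine maps may be inserted between the stages, then $n$ copies of any non-affine $C^2$ local diffeomorphism require the whole of Condition 3. Section 7 treats problems without stage costs. There, for $n\ge2$, the nonsingular maps on convex domains which need no convexity are exactly the linear-fractional ones. Section 8 extends Arimoto's counter-example to every level of the scale.

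The two ends of the scale are not new. The case $k=0$ is the familiar concave case going back to [4], and it is elementary that convexity is needed if all quadratic continuations are allowed. The relation between the inertia of a Hessian and the dimension of an optimal face is known for polyhedra [7], and our Lemma 2 is a variant of a theorem of Asplund [8]. We have not found the intermediate conditions, their necessity, or the lower bounds in the literature on the maximum principle.

## 2. PROBLEM STATEMENT

We consider the process

$$x_{t+1}=f_t(x_t,u_t),\qquad u_t\in U_t(x_t),\qquad t=0,\dots,N-1, \tag{2.1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^r$. A prime denotes the transpose and $|\cdot|$ the Euclidean norm.

**Problem 1.** For given $x_0$, minimize $\sum_{t=0}^{N-1}\alpha_t(x_t,u_t)$ subject to (2.1).

The functions $f_t,\alpha_t$ are of class $C^1$. A terminal cost is treated as a last stage with only one decision. Each stage is of one of two types.

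(a) $U_t$ is a nonempty compact set independent of $x$.

(b) $U_t(x)=\{u;\ g_t(x,u)\ge0\}$, with $g_t$ a $C^1$ vector function. These sets are nonempty and locally uniformly bounded in $x$. At each admissible $(x,u)$ the $u$-gradients of the vanishing components of $g_t$ are linearly independent (Condition 2 of [1]).

As in [1], put

$$H_t(x,p,u)=-\alpha_t(x,u)+p'f_t(x,u),\qquad F_t=H_t-v_t'g_t,$$

with $F_t=H_t$ for type (a). Along an optimal sequence $u^*$, with states $x_t^*$, define

$$p^*_{N-1}=0,\qquad p^*_{t-1}=\partial F_t(x_t^*,p_t^*,u_t^*)/\partial x . \tag{2.2}$$

For type (b), the multiplier $v_t$ is determined by

$$v_t^{(i)}g_t^{(i)}(x_t^*,u_t^*)=0\ \text{ for all } i,\qquad \partial F_t(x_t^*,p_t^*,u_t^*)/\partial u=0 . \tag{2.3}$$

The *maximum principle at stage* $t$ is the assertion

$$H_t(x_t^*,p_t^*,u_t^*)\ge H_t(x_t^*,p_t^*,u)\qquad\text{for all }u\in U_t(x_t^*). \tag{2.4}$$

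## 3. PRELIMINARY FORMULATIONS

Let $W_t(x)$ be the least cost of stages $t,\dots,N-1$ from the state $x$, with $W_N=0$. The sets $U_t(x)$ are compact and depend continuously on $x$; for type (b) this follows from the implicit function theorem. Hence optimal sequences exist, each $W_t$ is continuous, and

$$W_t(x)=\min_{u\in U_t(x)}\big[\alpha_t(x,u)+W_{t+1}(f_t(x,u))\big]. \tag{3.1}$$

**Definition.** The *index* $\operatorname{ind}W$ of a continuous function $W$ on $\mathbb R^n$ is the largest $k$ for which there are a point $\xi$, an $n\times k$ matrix $P$ of rank $k$ and a $k$-vector $\ell$ such that $W(\xi+Pz)-\ell'z$ has a strict local minimum at $z=0$.

Two facts make the index easy to estimate.

i) *If $W$ is $C^2$, its index is the largest number of positive eigenvalues of $D^2W(x)$, $x\in\mathbb R^n$.* For one inequality, let $P$ span the positive eigenvectors at $\xi$ and put $\ell=P'\nabla W(\xi)$. For the other, subtract $\varepsilon|z|^2$ from a function with a strict local minimum. For small $\varepsilon$ the difference has an interior minimum on a small ball, and there $P'D^2W\,P$ is positive definite.

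ii) *If $W$ is the pointwise attained minimum of functions of index at most $k$, then $\operatorname{ind}W\le k$.* Indeed, the strict minimum in the definition is inherited by a function which attains the minimum at $\xi$.

By a *step* we mean a triple $(U,f,\alpha)$, where $U$ is a nonempty compact set, $f$ is a continuous vector function on $U$, and $\alpha$ is a continuous scalar function on $U$. Freezing the state in a stage of (2.1) gives a step. Put

$$E=\{(f(u),b);\ u\in U,\ b\ge\alpha(u)\},\qquad K=\operatorname{conv}E. \tag{3.2}$$

Each of these sets is the sum of a compact set and the upward vertical ray, so both are closed. Condition 3 of [1], for one step, says that $E$ is convex. For a step with values in $\mathbb R^n$ we weaken it as follows.

**Condition 3(k).** For every $k\times n$ matrix $R$ and every $n$-vector $q$, the step $(U,\,Rf,\,\alpha+q'f)$ satisfies Condition 3.

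This becomes stronger as $k$ increases. It is empty for $k=0$ and equals Condition 3 for $k=n$. It is preserved when $f$ is composed with an affine map and a linear function of $f$ is added to $\alpha$.

For a point $z$ of a convex set $K$, let $L(z)$ be the linear space of all $d$ such that $z\pm\varepsilon d\in K$ for some $\varepsilon>0$. It is parallel to the smallest face containing $z$, and $K$ contains a neighborhood of $z$ in $z+L(z)$. The *$k$-skeleton* of $K$ is the set of points with $\dim L(z)\le k$.

## 4. SUFFICIENT CONDITION

**Theorem 1.** *Let $u^*$ be optimal for Problem 1, fix $t$, and let $k=\operatorname{ind}W_{t+1}$. If the step $(U_t(x_t^*),f_t(x_t^*,\cdot),\alpha_t(x_t^*,\cdot))$ satisfies Condition 3(k), then (2.4) holds at stage $t$.*

**Proof.** Write $W=W_{t+1}$, and form $E$ and $K$ for this step. By (3.1), the point $z^*=(x_{t+1}^*,\alpha_t(x_t^*,u_t^*))$ minimizes $b+W(y)$ over $(y,b)\in E$. We claim that it also minimizes this function over $K$.

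Suppose not. Since $y$ is bounded on $K$, the function

$$b+W(y)-\varepsilon|y|^2$$

attains its minimum over $K$, and for small $\varepsilon>0$ it does so at a point $\bar z=(\bar y,\bar b)$ outside $E$. By Lemma 2 below, $\dim L(\bar z)\ge k+1$. The space $L(\bar z)$ contains no nonzero vertical vector, since otherwise $\bar b$ could be lowered. Hence it contains a subspace $\{(Pz,\mu'z);\ z\in\mathbb R^{k+1}\}$ with $P$ of rank $k+1$. For small $z$, the minimality of $\bar z$ gives

$$W(\bar y+Pz)-(2\varepsilon P'\bar y-\mu)'z\ \ge\ W(\bar y)+\varepsilon|Pz|^2 .$$

Thus $\operatorname{ind}W\ge k+1$, a contradiction.

Let $V_{t+1}$ be the function of Lemma 1 below. It majorizes $W$ near $x^*_{t+1}$ and agrees with it there. So $z^*$ is a local minimizer of $b+V_{t+1}(y)$ on the convex set $K$. Differentiating along the segment from $z^*$ to $(f_t(x_t^*,u),\alpha_t(x_t^*,u))$, we get

$$\alpha_t(x_t^*,u)-\alpha_t(x_t^*,u_t^*)-p_t^{*\prime}\big[f_t(x_t^*,u)-f_t(x_t^*,u_t^*)\big]\ge0,$$

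which is (2.4). ∎

We now supply the two lemmata. The first uses the device of keeping the active constraints active, as in Lemma 2 of [1].

**Lemma 1.** *Along an optimal sequence, (2.2) and (2.3) have a unique solution. For $1\le t\le N$ there is a $C^1$ function $V_t$, defined near $x_t^*$, such that*

$$V_t\ge W_t,\qquad V_t(x_t^*)=W_t(x_t^*),\qquad \nabla V_t(x_t^*)=-p^*_{t-1}.$$

**Proof.** Put $V_N=0$ and suppose that $V_{t+1}$ has been found. For type (a) let $u(x)=u_t^*$.

For type (b), $u_t^*$ is a local minimizer of $\alpha_t(x_t^*,u)+V_{t+1}(f_t(x_t^*,u))$ on $U_t(x_t^*)$. The gradient of this function at $u_t^*$ is $-\partial H_t/\partial u$, so the multiplier rule gives a unique $v_t$ satisfying (2.3). The implicit function theorem gives a $C^1$ function $u(x)\in U_t(x)$ with $u(x_t^*)=u_t^*$, along which the constraints active at $(x_t^*,u_t^*)$ remain zero.

In both cases put

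$$V_t(x)=\alpha_t(x,u(x))+V_{t+1}(f_t(x,u(x))).$$

The first two properties follow from (3.1). For type (a) the third follows by differentiation. For type (b), add the identically vanishing term $v_t'g_t(x,u(x))$ before differentiating, and use $\partial F_t/\partial u=0$. ∎

**Lemma 2.** *A step satisfies Condition 3(k) if and only if $E$ contains the $k$-skeleton of $K$.*

**Proof.** Suppose that $E$ contains the skeleton, and let $R$, $q$ and $(y^0,b^0)\in K$ be given. The minimizers of $b+q'y$ on $K\cap\{Ry=Ry^0\}$ form a nonempty compact convex set. Let $\bar z$ be an extreme point of it.

If $\dim L(\bar z)>k$, then $L(\bar z)$ contains some $d=(\eta,\beta)\ne0$ with $R\eta=0$. Both points $\bar z\pm\varepsilon d$ are then minimizers, which is impossible. So $\bar z\in E$, and there is $u\in U$ with

$$Rf(u)=Ry^0,\qquad \alpha(u)+q'f(u)\le b^0+q'y^0 .$$

This proves Condition 3(k).

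Conversely, let $z^0=(y^0,b^0)\notin E$ belong to the skeleton. Replace it by the lowest point of $K$ on the same vertical line. This keeps it outside $E$ and does not enlarge $L(z^0)$. Now $L(z^0)$ contains no nonzero vertical vector and has dimension at most $k$. So there is a $k\times n$ matrix $R$ such that $(\eta,\beta)\mapsto R\eta$ is injective on $L(z^0)$. Then $z^0$ is an extreme point of

$$K_0=K\cap\{Ry=Ry^0\}.$$

By Straszewicz's theorem [9, Theorem 18.6], every extreme point of a closed convex set is a limit of exposed points. Since $E$ is closed, $K_0$ has an exposed point $z^1\notin E$. Thus $z^1$ is the only minimizer on $K_0$ of some linear function. Its coefficient of $b$ is positive, because $K_0$ contains the upward ray from $z^1$. We may therefore write it as $b+q'y$.

Consider the map $(y,b)\mapsto(Ry,b+q'y)$. If Condition 3(k) held, the image of $E$ would be convex, so some point of $E$ would have the same image as $z^1$. That point would be a minimizer on $K_0$, and hence equal to $z^1$. This is a contradiction. ∎

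**Remark 1.** Let all stages be of type (a), with data of class $C^2$ in $x$. Then $W_{t+1}$ is the minimum of the costs of the fixed sequences of later decisions. The Hessian of such a cost is

$$-\sum_{s>t}X_s'\,\frac{\partial^2H_s}{\partial x^2}\,X_s,\qquad X_s=\frac{\partial x_s}{\partial x_{t+1}},$$

with (2.2) computed along the fixed sequence. Suppose that, apart from terms affine in $x$, the pair $(f_s,\alpha_s)$ depends on $x$ only through $r_s$ linear forms. Facts i) and ii) then give

$$\operatorname{ind}W_{t+1}\le\sum_{s>t}r_s. \tag{4.1}$$

**Remark 2.** Condition 3(k) holds for natural nonconvex sets. If $f$ and $\alpha$ are affine in $u$, it holds when $U$ consists of the points of a cube having at most $k$ coordinates strictly between their bounds. To see this, take a basic optimal solution of the linear program in the condition. If $U$ is the unit sphere of $\mathbb R^r$, $r\ge3$, and $\alpha$ and the components of $f$ are quadratic forms, then Condition 3(1) holds by Brickman's theorem [10] that two quadratic forms map this sphere onto a convex set.

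## 5. NECESSARY CONDITION

Fix stages $1,\dots,N-1$ arbitrarily, subject to Section 2, and fix a step $(U,f,\alpha)$. For $n$-vectors $\xi,q$ and an $n\times n$ matrix $B$, take as stage 0

$$x_1=\xi+Bf(u_0),\qquad \alpha_0=\alpha(u_0)+q'f(u_0),\qquad u_0\in U. \tag{5.1}$$

Here $\xi$ plays the part of the initial state, $B$ of an input matrix, and $q$ of a price. No derivative at stage 0 is used in (2.4) or in Theorem 1, so continuity of $f$ and $\alpha$ is enough.

**Theorem 2.** *Let $k=\operatorname{ind}W_1$, and suppose that $(U,f,\alpha)$ violates Condition 3(k). Then there is a nonempty open set of triples $(\xi,B,q)$ for which every optimal sequence violates (2.4) at stage 0. In particular, $B$ can be taken nonsingular.*

**Proof.** By Lemma 3 below, there are functions $\varphi:U\to\mathbb R^k$ and $a:U\to\mathbb R$, with $\varphi$ and $a-\alpha$ affine functions of $f$, such that

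$$a\ge0,\qquad (0,0)\in\operatorname{conv}\{(\varphi(u),a(u));\ u\in U\},\qquad (\varphi(u),a(u))\ne(0,0)\ \text{ for all }u. \tag{5.2}$$

By the definition of the index there are $\xi^0,P,\ell$ such that

$$w(z)=W_1(\xi^0+Pz)-W_1(\xi^0)-\ell'z$$

is positive for all small $z\ne0$. For $s\ge0$ consider the first stage

$$x_1=\xi^0+sP\varphi(u_0),\qquad \alpha_0=a(u_0)-s\,\ell'\varphi(u_0). \tag{5.3}$$

It has the form (5.1), up to a constant in the cost. The optimal total cost is $W_1(\xi^0)+m(s)$, where

$$m(s)=\min_{u\in U}\big[a(u)+w(s\varphi(u))\big].$$

The function $m$ is continuous. By (5.2), $m(0)=0$ and $m>0$ on some interval $(0,s_0]$.

Choose $s_1\in(0,s_0)$ with $m(s_1)<m(s_0)/2$, and put $\varepsilon=s_1m(s_0)/2$. The function $m(s)+\varepsilon/s$ tends to infinity at $0$ and is smaller at $s_1$ than at $s_0$. So it attains its minimum over $(0,s_0]$ at an interior point $s$. We use this value in (5.3).

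Let $u^*$ be any optimal sequence. Put $\varphi^*=\varphi(u_0^*)$, and take $V_1$ from Lemma 1. For $\sigma$ near $s$,

$$a(u_0^*)+V_1(\xi^0+\sigma P\varphi^*)-W_1(\xi^0)-\sigma\ell'\varphi^*+\frac{\varepsilon}{\sigma}\ \ge\ m(\sigma)+\frac{\varepsilon}{\sigma}\ \ge\ m(s)+\frac{\varepsilon}{s},$$

with equality at $\sigma=s$. The derivative of the left side therefore vanishes at $s$, that is,

$$(\ell+P'p_0^*)'\varphi^*=-\varepsilon/s^2 .$$

Up to a constant, the Hamiltonian at stage 0 is

$$-a(u)+s(\ell+P'p_0^*)'\varphi(u).$$

At $u_0^*$ its value is at most $-\varepsilon/s$. By (5.2), some convex combination of its values is $0$, so its maximum is at least $0$. Hence (2.4) fails.

It remains to see that the failure persists for nearby triples. Otherwise there would be triples converging to the one just found, each having an optimal sequence which satisfies (2.4) at stage 0. A subsequence of these sequences converges to an admissible sequence. The limit is optimal, because the optimal cost is continuous in $(\xi,B,q)$.

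The vectors $v_t$ and $p_t^*$ converge as well, by backward induction. Indeed, the constraints active near the limit are among those active at the limit, and the latter have independent gradients, so (2.3) determines $v_t$ continuously. Thus (2.4) holds in the limit, which is a contradiction. ∎

**Lemma 3.** *If a step violates Condition 3(k), then functions $\varphi,a$ as in (5.2) exist.*

**Proof.** Choose $R,q$ such that the set $\tilde E$, formed as in (3.2) from $(U,Rf,\alpha+q'f)$, is not convex. Its convex hull is the epigraph of a closed convex function $e$ with compact domain. Some point $(y,e(y))$ lies outside $\tilde E$, since otherwise $\tilde E$ would be the whole epigraph.

The set $\tilde E$ is closed, and $e$ is continuous along a segment from $y$ into the relative interior of its domain [9, Theorem 7.5]. So we may take $y$ in that relative interior, where $e$ has a subgradient $\gamma$. Put

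$$\varphi=Rf-y,\qquad a=\alpha+q'f-e(y)-\gamma'\varphi .$$

The subgradient inequality gives $a\ge0$. The lowest point $(y,e(y))$ is a convex combination of points $(Rf(u),\alpha(u)+q'f(u))$ and is not itself such a point. This gives the other two assertions. ∎

Since Condition 3(k) passes from $(U,f,\alpha)$ to (5.1), the two theorems combine as follows.

**Corollary.** *The maximum principle holds at stage 0 for all $(\xi,B,q)$ if and only if $(U,f,\alpha)$ satisfies Condition 3(k) with $k=\operatorname{ind}W_1$.*

## 6. LOWER BOUNDS

We next ask how small the index can be for nonlinear dynamics. Let (5.1) be followed by a transition $x_2=\Phi(x_1)$ without decision and by a terminal cost $c'x_2$. Then $W_1=c'\Phi$. Put

$$\kappa(\Phi)=\max_{c}\ \operatorname{ind}(c'\Phi).$$

By the Corollary, the principle holds for all $c,\xi,B,q$ exactly when the step satisfies Condition 3($\kappa(\Phi)$).

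**Theorem 3.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be of class $C^2$, and let $k=\kappa(\Phi)$. Through every point of an open dense set there passes an open piece of an affine subspace, of dimension at least $n-2k$, on which $\Phi$ is affine. In particular:*

i) *$k=0$ if and only if $\Phi$ is affine;*

ii) *if $\Phi$ is affine on no nondegenerate segment, then $k\ge\lceil n/2\rceil$.*

*The bounds $n-2k$, for $2k\le n$, and $\lceil n/2\rceil$ are attained.*

**Proof.** Let $O$ be a nonempty open set. Choose $c$ and $x^0\in O$ so that the rank $\rho$ of $D^2(c'\Phi)(x^0)$ is as large as possible, and put $h=c'\Phi$. The Hessians of $h$ and $-h$ each have at most $k$ positive eigenvalues, so $\rho\le2k$. Near $x^0$ the rank of $D^2h$ is constantly $\rho$.

We first recall an argument of Hartman and Nirenberg [11]. By the rank theorem, $\nabla h$ maps a suitable neighborhood of $x^0$ onto a $\rho$-dimensional manifold $\Sigma$. Its level sets there are connected manifolds of dimension $n-\rho$, with tangent spaces $\ker D^2h(x)$. Since $D^2h(x)$ is symmetric, this kernel is the orthogonal complement of the tangent space of $\Sigma$ at $\nabla h(x)$. It is therefore constant along each level set, and each level set is an open piece of an affine subspace.

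Next we use a standard argument for spaces of matrices of bounded rank [12]. Take $x$ in this neighborhood, a unit vector $v\in\ker D^2h(x)$, and any vector $\tilde c$. Put $S=D^2(\tilde c'\Phi)(x)$. By the choice of $\rho$, the form $D^2h(x)+\varepsilon S$ has rank at most $\rho$. Its determinant on the $(\rho+1)$-dimensional space $\operatorname{range}D^2h(x)\oplus\mathbb Rv$ is thus zero for all $\varepsilon$. The coefficient of $\varepsilon$ in this determinant is $v'Sv$ times the product of the nonzero eigenvalues of $D^2h(x)$. Hence $v'Sv=0$.

So the second derivatives of $\Phi$ vanish along the level sets, and $\Phi$ is affine on each of them. As $O$ was arbitrary, the main assertion and ii) follow. If $k=0$, then $\rho=0$ for every $O$, which gives i).

For sharpness, write the state as $(z,y)\in\mathbb C^k\times\mathbb R^{n-2k}$ and put

$$\Phi(z,y)=(z_1^2,\dots,z_k^2,\,y).$$

The real part of a nonzero complex multiple of $z_j^2$ has one positive and one negative eigenvalue, so $\kappa(\Phi)=k$. The map is affine on a segment only if $z$ is constant along it. This shows that $n-2k$ is attained, and it attains ii) when $n=2k$. For $n=2k+1$, replace the last component $y$ by $y^2$. The new map is affine on no segment and has $\kappa=k+1$. ∎

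The value $n/2$ is in fact enough for a whole class of processes, with any number of stages.

**Theorem 4.** *Let $n=2d$, identify $\mathbb R^n$ with $\mathbb C^d$, and let all stages be of type (a). Suppose that, for each fixed decision, $f_t$ is holomorphic in $x$ and $\alpha_t$ is the real part of a holomorphic function of $x$. Then (2.4) holds at every stage of an optimal sequence at which the step satisfies Condition 3(d).*

**Proof.** For fixed later decisions, the remaining cost is the real part of a holomorphic function. Its Hessian form satisfies $S(iv,iv)=-S(v,v)$. It thus has equally many positive and negative eigenvalues, and so at most $d$ positive ones. Facts i) and ii) of Section 3 give $\operatorname{ind}W_{t+1}\le d$, and Theorem 1 applies. ∎

The holomorphic class is not closed under composition with real affine maps. The next theorem shows that, for classes with this closure property, a single nonlinear local diffeomorphism rules out any improvement of Condition 3.

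**Theorem 5.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be of class $C^2$, and suppose that at some point $\xi$ the matrix $D\Phi$ is nonsingular and $D^2\Phi\ne0$. Then there are maps $G_1,\dots,G_n$, each obtained by composing $\Phi$ on both sides with invertible affine maps, and vectors $c_1,\dots,c_n$, such that the continuation*

$$x_{j+1}=G_j(x_j)\quad(1\le j\le n),\qquad\text{with cost }\ \sum_{j=1}^nc_j'x_{j+1},$$

*has $\operatorname{ind}W_1=n$. For this continuation Condition 3 itself is necessary in the sense of Theorem 2. In general, fewer than $n$ such maps do not suffice.*

**Proof.** Choose $c$ and $v$ such that $S=D^2(c'\Phi)(\xi)$ satisfies $v'Sv=1$. Let $e_1,\dots,e_n$ be the coordinate vectors. Since $\sum_j(ve_j')'S(ve_j')=I$, there are nonsingular matrices $T_j$, close to $ve_j'$, for which $\sum_jT_j'ST_j$ is positive definite. With $A=D\Phi(\xi)$, put

$$G_j(x)=T_j^{-1}A^{-1}\big[\Phi(\xi+T_jx)-\Phi(\xi)\big].$$

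Then $G_j(0)=0$ and $DG_j(0)=I$. Consequently

$$D^2W_1(0)=\sum_jD^2(d_j'G_j)(0),\qquad d_j=c_j+\dots+c_n .$$

Choose the $c_j$ so that $d_j=T_j'A'c$. The sum becomes $\sum_jT_j'ST_j$, and so $\operatorname{ind}W_1=n$.

For $n\ge2$ and $\Phi(x)=x+(x^{(1)})^2e_2$, the bound (4.1) shows that $j$ such maps, with linear costs, give index at most $j$. ∎

## 7. PROCESSES WITHOUT STAGE COSTS

Theorem 2 uses the freedom to add the price $q'f$. We now remove the stage cost altogether. Let $\Omega\subset\mathbb R^n$ be open and convex. The first decision selects $x_1$ from a compact subset of $\Omega$, and the resulting cost is $h(x_1)$. The maximum principle says that every optimal $x_1^*$ also minimizes $\nabla h(x_1^*)'y$ over the available points $y$.

**Theorem 6.** *Let $h\in C^2(\Omega)$ have no critical point. Let $k$ be the largest number of positive eigenvalues of $D^2h(x)$ restricted to $\nabla h(x)^\perp$, for $x\in\Omega$. Let $A\subset\mathbb R^n$ be nonempty and compact. The maximum principle holds for all sets $\xi+BA\subset\Omega$ if and only if $A$ contains the $k$-skeleton of $\operatorname{conv}A$.*

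**Proof.** By Lemma 2, the condition on $A$ is Condition 3(k) for the step $(A,\mathrm{id},0)$. It therefore passes to affine images, and for sufficiency we may consider $A\subset\Omega$ itself. It is enough to prove that $h$ has the same minimum on $A$ and on $K=\operatorname{conv}A$.

Suppose not. Let $C$ bound $2\|D^2h\|/|\nabla h|$ on $K$, choose $\Lambda>C^2/8$, and put $\eta(x)=\exp(\Lambda|x|^2)$. For small $\varepsilon>0$, the function $h-\varepsilon\eta$ attains its minimum over $K$ at a point $x\notin A$. Thus $\dim L(x)\ge k+1$. Put $\theta=2\varepsilon\Lambda\eta(x)$. For $v\in L(x)$, minimality gives

$$\nabla h'v=\theta\,x'v,\qquad D^2h(v,v)\ge\theta\big(|v|^2+2\Lambda(x'v)^2\big).$$

Let $\tilde v$ be the orthogonal projection of $v$ on $\nabla h(x)^\perp$. Then

$$|D^2h(\tilde v,\tilde v)-D^2h(v,v)|=|D^2h(\tilde v-v,\tilde v+v)|\le C|v|\,|\nabla h'v|.$$

Hence, for $v\ne0$,

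$$D^2h(\tilde v,\tilde v)\ge\theta\big(|v|^2-C|v|\,|x'v|+2\Lambda(x'v)^2\big)>0 .$$

So the projection is injective on $L(x)$, and $D^2h$ is positive definite on a $(k+1)$-dimensional subspace of $\nabla h(x)^\perp$. This contradicts the definition of $k$.

For necessity, suppose that the condition fails. Lemma 3 gives affine functions $\varphi,a$ satisfying (5.2) on $A$. Choose $\xi^0\in\Omega$ and an $n\times k$ matrix $P$, with columns orthogonal to $\nu=\nabla h(\xi^0)$, such that $P'D^2h(\xi^0)P$ is positive definite. By Taylor's formula, $h(\xi^0+Pz+b\nu)>h(\xi^0)$ for all small $(z,b)\ne0$ with $b\ge0$.

Consider the affine images

$$A_s=\{\xi^0+s(P\varphi(u)+a(u)\nu);\ u\in A\},\qquad m(s)=\min_{A_s}h-h(\xi^0).$$

The function $m$ is continuous, vanishes at $0$, and is positive for small $s>0$. As in Theorem 2, choose $\varepsilon>0$ and an interior minimizer $s$ of $m(s)+\varepsilon/s$. Differentiating along the ray from $\xi^0$ through any optimal $x_1^*\in A_s$ gives

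$$\nabla h(x_1^*)'(x_1^*-\xi^0)=\varepsilon/s>0 .$$

Since $\xi^0\in\operatorname{conv}A_s$, the principle fails. ∎

Without stage costs, the class of dynamics needing no convexity is larger than the affine class of Theorem 3.

**Theorem 7.** *Let $n\ge2$, and let $\Phi:\Omega\to\mathbb R^n$ be a $C^1$ map with $D\Phi$ everywhere nonsingular. The maximum principle holds for all costs $h=c'\Phi$ and all compact subsets of $\Omega$ if and only if*

$$\Phi(x)=\frac{Mx+b}{\gamma'x+\delta},\qquad\text{with }\gamma'x+\delta>0\text{ on }\Omega. \tag{7.1}$$

**Proof.** A map of the form (7.1) satisfies

$$\Phi(y)-\Phi(x)=\frac{\gamma'x+\delta}{\gamma'y+\delta}\,D\Phi(x)(y-x).$$

So $h(y)-h(x)$ and $\nabla h(x)'(y-x)$ have the same sign, which proves sufficiency.

Conversely, apply the principle to a set $\{x,y\}$ with $x\ne y$. For every $c$, the inequality $c'(\Phi(y)-\Phi(x))\ge0$ implies $c'D\Phi(x)(y-x)\ge0$. Hence

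$$D\Phi(x)(y-x)=\lambda\,(\Phi(y)-\Phi(x))\quad\text{for some }\lambda\ge0 .$$

The left side is nonzero. Thus $\Phi$ is injective and maps each segment issuing from $x$ into a line. By continuity it maps segments onto segments.

For $n\ge2$, an injective map from an open convex subset of $\mathbb R^n$ to $\mathbb R^n$ which maps segments onto segments is linear-fractional. This is the local fundamental theorem of projective geometry [13, 14], and it gives (7.1). ∎

## 8. COUNTER-EXAMPLE

For $N\ge2$ and $0\le j\le n$, consider the time-invariant problem

$$x_{t+1}=u_t,\qquad u_t\in[-1,1]^n,\qquad \alpha_t(x,u)=2\sum_{i\le j}(x^{(i)})^2+\prod_{i=1}^n\big(1-(u^{(i)})^2\big).$$

For $n=j=1$, $N=2$ and $x_0=0$, this is the example of [1] up to a constant in the cost.

Every step satisfies Condition 3(n−1). Indeed, on a slice of the cube by $n-1$ linear equations, a linear function attains its minimum at a point of the boundary of the cube. There the product vanishes, while it is nonnegative everywhere on the cube.

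For $1\le t\le N-1$ we have $W_t(x)=2\sum_{i\le j}(x^{(i)})^2+\text{const}$, which has index $j$. By Theorem 1, the maximum principle holds at every stage whenever $j<n$.

Now let $j=n$. Since

$$2|u|^2+\prod_i\big(1-(u^{(i)})^2\big)\ge1+|u|^2$$

on the cube, every optimal sequence has $u_t^*=0$ for $t\le N-2$. For these stages $p_t^*=-4x_{t+1}^*=0$, and

$$H_t(x_t^*,p_t^*,u)=\text{const}-\prod_i\big(1-(u^{(i)})^2\big).$$

The optimal decision is the strict global *minimizer* of the Hamiltonian. Thus a shortfall of one in the order of Condition 3(k) can destroy even the local maximum principle, at all stages but the last.

Take this example in dimension $k+1$ and adjoin idle state coordinates. For every $k<n$, this gives a polynomial step on a cube which satisfies Condition 3(k) and violates Condition 3(k+1). The conditions are therefore all distinct. By Theorems 2 and 3, if $k<n/2$, then for every $C^2$ map $\Phi$ which is affine on no segment, this step violates the maximum principle for suitable $c,\xi,B,q$.
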